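# Completely Random Measures for Networks with Linearly Many Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Caron–Fox model, a completely random measure (CRM) generates a growing exchangeable graph with $N_t$ nodes and $N_t^{(e)}$ edges. Kilian, Guedj and Caron (2025) found a CRM with an explicit Laplace exponent for which $N_t^{(e)}$ is of order $N_t\log N_t$. We remove the logarithm and determine all Lévy measures that give linear growth. Without assuming regular variation, we give a necessary and sufficient condition for $N_t^{(e)}/N_t$ to be bounded almost surely, and another for it to be bounded in probability. We then study two families with closed-form Laplace exponents. The first gives either $N_t^{(e)}\sim N_t$ almost surely, or a limiting degree distribution with any prescribed power-law exponent above 2. The second gives almost surely linear growth with no node of degree comparable to $N_t$ in probability, and its mean degree converges in probability to any prescribed number above 2.

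## 1 Introduction

Completely random measures are a standard tool for building Bayesian nonparametric models of partitions, features and networks. In the network model of Caron and Fox (2017), the atoms of a CRM are potential nodes, and their masses determine the connection probabilities. The graph is exchangeable and can be sparse. Large networks often have a mean degree that hardly changes with their size. It is therefore natural to ask whether the model can be *extremely sparse* in the sense of Bollobás and Riordan (2009), that is, whether the number of edges $N_t^{(e)}$ can be of the order of the number of nodes $N_t$.

Caron et al. (2023) related sparsity to the index $\alpha\in[0,1]$ of regular variation of the Lévy measure at zero. For CRMs with finite mean, they showed that $N_t^{(e)}$ equals $N_t^{2/(1+\alpha)}$ up to a slowly varying factor. At $\alpha=1$ this factor tends to infinity, and they call the graph *almost* extremely sparse. Kilian et al. (2025) made this boundary case usable in practice. Their mixed generalized gamma CRM has a closed-form Laplace exponent, and their Corollary 4.2 states that $N_t^{(e)}\sim CN_t\log N_t$ almost surely. In all these results the mean degree diverges.

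Linear growth is known in other settings. A general graphex achieves it through separate components of stars and isolated edges (Veitch and Roy, 2015), which a purely atomic CRM does not have. Janson (2018) gives edge-exchangeable examples, and Rinke and Weber (2026) obtain it under a different notion of exchangeability.

This article shows that the Caron–Fox model itself can be extremely sparse, and characterizes when it is (Theorem 4.2). The answer involves the large weights as well as the small ones. We apply it to the untilted mixed stable CRM, which Kilian et al. (2025) defined but did not cover in their graph asymptotics, and to a second family that we call log-ratio. Table 1 compares the results.

**Table 1.** Number of edges per node for some CRMs.

| CRM | $N_t^{(e)}/N_t$ | Source |
|---|---|---|
| Generalized gamma, positive tilting | order $N_t^{(1-\alpha)/(1+\alpha)}$ | Caron et al. (2023) |
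| Mixed generalized gamma, $\alpha=1$, positive tilting | order $\log N_t$ | Kilian et al. (2025) |
| Mixed stable, $\alpha=1$ or $\tau=0$ | tends to 1 a.s. | Theorem 4.3 |
| Mixed stable, $0<\tau<\alpha<1$ | converges in distribution | Theorem 4.3 |
| Log-ratio | bounded a.s., tends to $b/(b-a)$ in probability | Theorem 4.4 |

Several ideas come from elsewhere. Ayed et al. (2019) studied CRMs with separate exponents at zero and at infinity for partition models. Degrees described by the occupancy of Poisson–Dirichlet boxes appear in the erased configuration model with infinite mean (Bhamidi et al., 2010). Our use of exponential supermartingales and tilting follows the theory of self-normalized sums (Horváth and Shao, 1996; Shao, 1997; de la Peña et al., 2004).

Section 2 defines the CRMs, and Section 3 gives their asymptotic properties. Section 4 states the results on graphs, which are discussed in Section 5. Proofs and background are in the supplementary material.

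**Asymptotic notation.** We write $f\sim g$ when $f/g\to1$. Limits are taken at infinity unless otherwise stated. For random quantities, $\sim$, $o$ and $O$ hold almost surely (a.s.). The letter $C$ denotes a finite positive constant that may change between occurrences. A family $(R_t)$ is *bounded in probability* if $\lim_{M\to\infty}\limsup_{t\to\infty}\mathbb P(R_t>M)=0$.

## 2 Completely Random Measures with Heavy Tails

### 2.1 Background on homogeneous CRMs

Let $\nu$ be a measure on $(0,\infty)$ with $\int\min(1,w)\,\nu(dw)<\infty$. Let $G=\sum_iW_i\delta_{\theta_i}$, where the points $(W_i,\theta_i)$ form a Poisson process on $(0,\infty)\times\mathbb R_+$ with mean measure $\nu(dw)\,d\theta$. We assume throughout that $\nu$ has infinite total mass, since a finite $\nu$ gives dense graphs (Caron and Fox, 2017). Put
$$
\bar\nu(x)=\nu((x,\infty)),\qquad \psi(x)=\int(1-e^{-xw})\,\nu(dw),\qquad \varphi(x)=\psi(2x).
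$$
The mass $S_t=G([0,t])$ is a.s. finite, and $\mathbb E e^{-xS_t}=e^{-t\psi(x)}$.

Both $\psi$ and $\varphi$ are increasing concave bijections of $[0,\infty)$. In particular $\varphi$ is subadditive, $\varphi(x)/x$ decreases, and
$$
\varphi(sx)\le\max(1,s)\,\varphi(x).\tag{1}
$$
Also $\varphi(x)/x\to0$, by dominated convergence. When $\nu$ has a density, we denote it by $\rho$.

### 2.2 Two classes of CRMs

**Mixed stable.** For $0\le\tau<\alpha\le1$ and $c,\eta>0$, let
$$
\rho(w)=\frac{\eta}{\alpha-\tau}\int_\tau^\alpha\frac{s\,c^s}{\Gamma(1-s)}w^{-1-s}\,ds,
\qquad
\psi(x)=\eta\,\frac{(cx)^\alpha-(cx)^\tau}{(\alpha-\tau)\log(cx)}.\tag{2}
$$
This is the model of Kilian et al. (2025) with tilting parameter $\beta=0$. Their graph results assume $\beta>0$.

**Log-ratio.** For $0<a<b$ with $a+b\le1$, let
$$
\psi(x)=x\,\frac{\log^b(e+1/x)}{\log^a(e+x)}.\tag{3}
$$
The parameter $a$ controls the small weights and $b$ controls the large ones.

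## 3 Properties

The first proposition is taken from Kilian et al. (2025, Proposition 3.1).

**Proposition 3.1.** *For the mixed stable CRM, $\rho$ is regularly varying at zero with index $-1-\alpha$. At infinity,*
$$
\psi(x)\sim\frac{Cx^\alpha}{\log x},\qquad
\rho(x)\sim\begin{cases}Cx^{-1-\tau}/\log x&\text{if }\tau>0,\\ Cx^{-1}/\log^2x&\text{if }\tau=0.\end{cases}
$$

**Proposition 3.2.** *The function (3) is the Laplace exponent of an infinite Lévy measure $\nu$ with a completely monotone density. Moreover,*
$$
\bar\nu(1/x)\sim\frac{ax}{\log^{1+a}x},\qquad \bar\nu(x)\sim\frac{b\log^{b-1}x}{x},
$$
$$
\int_1^xw\,\nu(dw)\sim\log^bx,\qquad \int_1^x\varphi\,d\nu\sim\frac{2b}{b-a}\log^{b-a}x.
$$

## 4 Sparse network modelling

### 4.1 Graph model

Given $G$, let $Z_{ik}=Z_{ki}$, $i\le k$, be independent Bernoulli variables. Their mean is $1-e^{-2W_iW_k}$ if $i\ne k$ and $1-e^{-W_i^2}$ if $i=k$. The graph of size $t$ has an edge $\{i,k\}$ whenever $\theta_i,\theta_k\le t$ and $Z_{ik}=1$. The degree of $i$ is $\sum_{k:\theta_k\le t}Z_{ik}$, and the nodes are the atoms in $[0,t]$ of positive degree.

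We write $N_{t,j}$ for the number of nodes of degree $j$, and $\tilde N_{t,j}$ for the number of degree at least $j$. The largest degree is $\Delta_t$. Put
$$
R_t=\frac{N_t^{(e)}}{N_t},\qquad \overline W=\int\varphi\,d\nu=\iint(1-e^{-2vw})\,\nu(dv)\nu(dw),
$$
with the convention $0/0=0$. The square $(0,1]^2$ contributes a finite amount to $\overline W$. By symmetry, $\overline W=\infty$ if and only if $\int_{(1,\infty)}\varphi\,d\nu=\infty$. By Section 3, this holds for both (2) and (3).

Let $P^{(t)}=(P^{(t)}_1,P^{(t)}_2,\dots)$ list the numbers $W_i/S_t$, $\theta_i\le t$, in decreasing order. For a probability vector $p$, throw a Poisson$(u)$ number of balls independently into boxes with probabilities $p_i$. Let $f_j(u;p)$ be the probability that at least $j$ boxes are occupied. Finally, let
$$
V_t=\sum_{\theta_i\le t,\ W_i>1}W_i,\qquad Y_t=\sum_{\theta_i\le t,\ W_i>1}\varphi(W_i),\qquad Q_t=\frac{Y_t}{\varphi(V_t)}.
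$$

### 4.2 Properties for an arbitrary Lévy measure

The first result expresses the graph counts through the weights. Under moment and regular variation assumptions, deterministic equivalents are given by Caron et al. (2023).

**Proposition 4.1 (Numbers of nodes and edges).** *For every $j\ge1$, almost surely,*
$$
N_t\sim t\varphi(S_t),\qquad \tilde N_{t,j}\sim t\int f_j(2S_tw;P^{(t)})\,\nu(dw).
$$
*If $\overline W=\infty$, then also $N_t^{(e)}\sim tY_t$, $S_t\sim V_t$ and $R_t\sim Q_t$.*

The criteria for extreme sparsity use two deterministic functions. For $x>0$ and $K\ge1$, let
$$
\Lambda(x)=\frac{1}{\varphi(x)\psi(1/x)}\int_{(1,x]}\varphi\,d\nu,
$$
$$
\gamma_K(x)=\sup\left\{\gamma\ge0:\ \int_{(1,\infty)}\left[\exp\left\{\gamma\left(\frac{\varphi(w)}{K\varphi(x)}-\frac wx\right)\right\}-1\right]\nu(dw)\le0\right\}\in[0,\infty].
$$
The second is the Cramér–Lundberg exponent of a random walk. Let $x_k$ be the solution of $\varphi(x_k)=2^k$.

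**Theorem 4.2 (Characterization of extreme sparsity).**

*(i) If $\overline W<\infty$, then $R_t\to\infty$ a.s. If $\overline W=\infty$, then $\liminf R_t=1$ a.s.*

*(ii) $R_t$ is bounded in probability if and only if $\overline W=\infty$ and $\sup_{x\ge1}\Lambda(x)<\infty$.*

*(iii) $\limsup R_t<\infty$ a.s. if and only if $\overline W=\infty$ and*
$$
\sum_{k\ge1}e^{-\gamma_K(x_k)}<\infty\quad\text{for some }K\ge1.\tag{4}
$$
*Otherwise $\limsup R_t=\infty$ a.s.*

By (i), no Caron–Fox graph is asymptotically sparser than $N_t^{(e)}\sim N_t$, and 1 is the only possible finite almost sure limit of $R_t$. Heavy tails alone do not give extreme sparsity. The stable CRM has $\overline W=\infty$, but its $\Lambda(x)$ is proportional to $\log x$.

### 4.3 Mixed stable graphs

Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process. For $\tau\in(0,1)$, put
$$
\Sigma=\sum_i\xi_i^{-1/\tau},\qquad P_i=\xi_i^{-1/\tau}/\Sigma.
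$$
The vector $P$ has the Poisson–Dirichlet$(\tau,0)$ distribution (Pitman and Yor, 1997). Let
$$
h(\lambda)=\int_0^\infty\left(e^{\lambda u^\alpha-u}-1\right)u^{-1-\tau}\,du.
$$
For $0<\tau<\alpha<1$, this function is continuous and increases strictly from $h(0)<0$ to $+\infty$. It therefore has a unique positive zero $\lambda_*$.

**Theorem 4.3.** *Let $G$ be the mixed stable CRM (2).*

*(i) If $\alpha=1$ or $\tau=0$, then $N_t^{(e)}\sim N_t$ almost surely.*

*(ii) If $0<\tau<\alpha<1$, then, jointly in distribution,*
$$
R_t\to\sum_iP_i^\alpha<\infty,\qquad
\frac{\tilde N_{t,j}}{N_t}\to\bar\pi_j=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty f_j(u;P)\,u^{-1-\alpha}\,du\quad(j\ge1).
$$
*Almost surely, as $j\to\infty$,*
$$
\bar\pi_j\sim\frac{\Gamma(1-\tau)^{\alpha/\tau}}{\Gamma(1-\alpha)\,\Sigma^\alpha}\;j^{-\alpha/\tau}.\tag{5}
$$

*(iii) If $0<\tau<\alpha<1$, then almost surely*
$$
\limsup_{t\to\infty}\frac{N_t^{(e)}}{N_t(\log\log N_t)^{1-\alpha}}=\frac{1}{\lambda_*\,\alpha^\alpha(1-\alpha)^{1-\alpha}}.
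$$

Part (i) includes the Laplace exponent $(x-1)/\log x$. The tail (5) corresponds to a power law with exponent $1+\alpha/\tau$, which can be any number in $(2,\infty)$. For comparison, the limiting exponent is $1+\alpha\le2$ in the finite-mean models of Table 1. Parts (ii) and (iii) together show that the two conditions in Theorem 4.2 are different.

### 4.4 Log-ratio graphs

In a mixed stable graph, the heaviest atom carries a non-vanishing share of the mass. The log-ratio CRM gives linear growth without such a dominant node.

**Theorem 4.4.** *Let $G$ be the log-ratio CRM (3). Almost surely,*
$$
\liminf R_t=1,\qquad \limsup R_t=\frac{b}{b-a}.
$$
*In probability,*
$$
R_t\to\frac b{b-a},\qquad \frac{N_t}{t^2\log^{b-a}t}\to2,\qquad \frac{\Delta_t}{N_t}\to0,
$$
$$
\frac{N_{t,1}}{N_t}\to1,\qquad \frac{N_{t,j}}{\tilde N_{t,2}}\to\frac1{j(j-1)}\quad(j\ge2).
$$

Any limit $r>1$ for $R_t$ is obtained with $b=1/2$ and $a=(r-1)/(2r)$. The limiting degree proportions are those of Kilian et al. (2025, Proposition 4.3), although here we prove convergence only in probability. The last result shows that the dominance of degree one is unavoidable when all degrees are small compared with $N_t$.

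**Proposition 4.5.** *Let $\nu$ be arbitrary. Suppose that $R_t$ is bounded in probability and that $\Delta_t/N_t\to0$ in probability. Then $\liminf\mathbb E[\tilde N_{t,2}/N_t]=0$. In particular, the only possible limit in distribution of $N_{t,1}/N_t$ is 1.*

## 5 Discussion

The mixed generalized gamma graph has a diverging mean degree because exponential tilting makes $\overline W$ finite. By Theorem 4.2(i), no choice of the small weights can prevent this. An extremely sparse Caron–Fox graph must have an infinite expected number of edges, although every graph in the sequence is a.s. finite.

Among such graphs, the modeller has a choice to make. Theorem 4.3 provides a non-degenerate degree distribution with an adjustable exponent, and Theorem 4.4 provides an adjustable mean degree without dominant nodes. Proposition 4.5 shows that a non-degenerate limit law and the absence of dominant nodes cannot be combined. Our results are asymptotic, and we have not studied posterior computation or the fit to data.

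---

# Supplementary material

Section S1 contains the proofs, and Section S2 states the analytic results that they use. Sums over atoms are restricted to $\theta_i\le t$.

## S1 Proofs

### S1.1 Proof of Proposition 3.2

Let $z$ have argument $\vartheta\in(0,\pi)$. For $r>0$, the number $z/(z+r)$ has argument in $(0,\vartheta)$. Hence
$$
\log(e+z)=1+\int_e^\infty\frac{z}{z+r}\,\frac{dr}{r}
$$
is non-zero and has argument in $[0,\vartheta]$. By conjugation, $\log(e+1/z)$ is non-zero and has argument in $[-\vartheta,0]$.

Thus (3) extends analytically to $\mathbb C\setminus(-\infty,0]$, with $\arg\psi(z)\in[(1-a-b)\vartheta,\vartheta]\subset[0,\pi)$. By Section S2, $\psi$ is a complete Bernstein function. It has no constant term because $\psi(0+)=0$, and no linear term because $\psi(x)/x\to0$. Its Lévy measure is infinite because $\psi$ is unbounded.

Differentiating $\psi(x)/x=\int_0^\infty e^{-xw}\bar\nu(w)\,dw$ gives
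$$
\int_0^\infty e^{-xw}w\bar\nu(w)\,dw=\frac{\psi(x)}x\left[\frac{a}{(e+x)\log(e+x)}+\frac{b}{x(ex+1)\log(e+1/x)}\right].
$$
The right side is equivalent to $ax^{-1}\log^{-1-a}x$ at infinity and to $bx^{-1}\log^{b-1}(1/x)$ at zero. By the Tauberian theorem,
$$
\frac12\int_0^{y^2}\bar\nu(\sqrt v)\,dv=\int_0^yw\bar\nu(w)\,dw\sim
\begin{cases}ay\log^{-1-a}(1/y)&\text{as }y\to0,\\ by\log^{b-1}y&\text{as }y\to\infty.\end{cases}
$$
The monotone density theorem, applied to $v\mapsto\bar\nu(\sqrt v)$, gives both equivalents for $\bar\nu$. The last two claims follow by integration by parts, since $\varphi'(w)\sim2\log^{-a}w$ and the boundary terms are bounded. ∎

### S1.2 Secondary lemmas

In the experiment defining $f_j$, the boxes are occupied independently, with probabilities $1-e^{-up_i}$. The function $f_j(\cdot;p)$ is continuous and nondecreasing, and $f_1(u;p)=1-e^{-u}$. Write $q_j(u)=\mathbb P(\mathrm{Poisson}(u)\ge j)$, so that $q_j(u)\le u^j/j!$. Then
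$$
|f_j(u;p)-f_j(u;p')|\le u\|p-p'\|_1,\qquad 0\le q_j(u)-f_j(u;p)\le u^2\max_ip_i.\tag{S1}
$$
The first bound follows by coupling the boxes. For the second, the difference is at most the probability that some box receives two balls.

Fix $u_0$ with $\bar\nu(u_0)>0$, and let $\Pi_t(u)=\#\{i:\theta_i\le t,\ W_i>u\}$.

**Lemma S1.** *Almost surely, there are $\epsilon_t\to0$ and $C<\infty$ such that*
$$
\Big|\sum_if(W_i)-t\int f\,d\nu\Big|\le\epsilon_t\,t\int f\,d\nu+Ct
$$
*for all $t\ge1$ and all continuous, nondecreasing, $\nu$-integrable $f:[0,\infty)\to[0,1]$ with $f(0)=0$.*

**Proof.** We may write $\Pi_t(u)=\Pi([0,t]\times(0,\bar\nu(u)))$ for a unit-rate Poisson process $\Pi$ on the quadrant. Fix $r>1$ and consider the rectangles $[0,r^k]\times(0,r^l\bar\nu(u_0))$, $k,l\ge0$. The reciprocals of their areas are summable. By Chebyshev's inequality and Borel–Cantelli, the ratio of count to area tends to 1 a.s. as $k\to\infty$, uniformly in $l$.

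By monotonicity, and letting $r\downarrow1$ along a sequence,
$$
\epsilon_t:=\sup_{0<u\le u_0}\left|\frac{\Pi_t(u)}{t\bar\nu(u)}-1\right|\to0.
$$
The difference in the statement is $\int(\Pi_t(u)-t\bar\nu(u))\,df(u)$. The range $u\le u_0$ contributes at most $\epsilon_tt\int f\,d\nu$ in absolute value. The rest contributes at most $\Pi_t(u_0)+t\bar\nu(u_0)\le Ct$. ∎

The bound is uniform, so it applies to functions $f$ that depend on $G$. In particular, $d_t(w)=\sum_k(1-e^{-2wW_k})$ satisfies
$$
|d_t(w)-t\varphi(w)|\le\epsilon_tt\varphi(w)+Ct\qquad\text{for all }w>0.\tag{S2}
$$

**Lemma S2.** *Let $F_t$ be $N_t^{(e)}$ or $\tilde N_{t,j}$, and let $m_t=\mathbb E[F_t\mid G]$. If $m_t\to\infty$ a.s., then $F_t\sim m_t$.*

**Proof.** We work conditionally on $G$. The edge count is a sum of independent indicators with mean at most $S_t^2$, so its variance is at most its mean.

For $F_t=\tilde N_{t,j}$, let $F_t^e$ be the value after deleting the edge $e$. Then $0\le F_t-F_t^e\le2$ and $\sum_e(F_t-F_t^e)=jN_{t,j}\le jF_t$. The Efron–Stein inequality gives
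$$
\operatorname{Var}F_t\le\mathbb E\sum_e(F_t-F_t^e)^2\le2jm_t.
$$

In both cases, $F_t$ is nondecreasing in $t$ and has variance at most $Cm_t$. When the interval $\{t:k^2\le m_t<(k+1)^2\}$ is non-empty, let $F_k^-$ and $F_k^+$ be the infimum and supremum of $F_t$ on it. These are monotone limits, so Fatou's lemma gives $\mathbb E(F_k^\pm-k^2)^2\le Ck^2$. By Chebyshev's inequality and Borel–Cantelli, $F_k^\pm/k^2\to1$. ∎

The next lemma is a case of a theorem of Kesten (1971). We include a short proof.

**Lemma S3.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., positive, with infinite mean, and let $T_n=\zeta_1+\dots+\zeta_n$. Then $\limsup\zeta_{n+1}/T_n=\infty$ a.s.*

**Proof.** Fix $M>0$. Let $\mu(x)=\mathbb E\min(\zeta_1,x)$ and $H(x)=\log\mu(Mx)$. The function $H$ is concave, increasing and unbounded, with right derivative $H'(x)=M\,\mathbb P(\zeta_1>Mx)/\mu(Mx)$. Put $U_n=H'(T_n)\min(\zeta_{n+1},MT_n)$. For the natural filtration,
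$$
\mathbb E[U_n\mid\mathcal F_n]=M\,\mathbb P(\zeta_{n+1}>MT_n\mid\mathcal F_n).
$$
Consider the event that $\zeta_{n+1}\le MT_n$ for all large $n$. On it, Lévy's conditional Borel–Cantelli lemma gives $\sum\mathbb E[U_n\mid\mathcal F_n]<\infty$, and hence $\sum U_n<\infty$, a.s. By concavity, we also have $H(T_{n+1})-H(T_n)\le U_n$ for large $n$. Since $H(T_n)\to\infty$, the event is null. ∎

### S1.3 Proof of Proposition 4.1

The number $f_j(2S_tw;P^{(t)})$ is the probability of at least $j$ successes in independent trials with probabilities $1-e^{-2wW_k}$, $\theta_k\le t$. For each $w>0$ it increases to 1 with $t$, because infinitely many weights exceed $u_0$. Since $\nu$ is infinite, its integral $\Phi_{t,j}$ with respect to $\nu$ tends to infinity.

For $w=W_i$, these trials differ from those defining the degree of $i$ only in the loop, whose probability changes by at most $\min(1,W_i^2)$. By the strong law of large numbers and Lemma S1,
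$$
\mathbb E[\tilde N_{t,j}\mid G]=\sum_if_j(2S_tW_i;P^{(t)})+O(t)\sim t\Phi_{t,j}.
$$
Lemma S2 gives $\tilde N_{t,j}\sim t\Phi_{t,j}$. For $j=1$ we have $\Phi_{t,1}=\varphi(S_t)$.

Now let $\overline W=\infty$. The strong law gives $Y_t/t\to\infty$, $\Pi_t(1)=O(t)$ and $S_t-V_t=O(t)$. Given $G$, edges between weights at most 1 have expected number at most $(S_t-V_t)^2$. There are $O(t^2)$ pairs of weights above 1. By (S2),
$$
\mathbb E[N_t^{(e)}\mid G]=\sum_{W_i>1}d_t(W_i)+O(t^2)\sim tY_t,
$$
and Lemma S2 gives $N_t^{(e)}\sim tY_t$.

By (1), $Y_t\le\varphi(1)V_t$, so $V_t/t\to\infty$ and $S_t\sim V_t$. By (1) again, $\varphi(S_t)\sim\varphi(V_t)$. Hence $R_t\sim Q_t$. ∎

We record a consequence for the two classes of Section 2.2.

**Lemma S4.** *Let $G$ be mixed stable or log-ratio, and put $\alpha=1$ in the second case. For each integer $j>\alpha$,*
$$
\frac{\tilde N_{t,j}}{t\,\bar\nu(1/(2S_t))}=\alpha\int_0^\infty f_j(u;P^{(t)})\,u^{-1-\alpha}\,du+o(1).
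$$

**Proof.** By Section 3, $s\mapsto\bar\nu(1/s)$ is regularly varying with index $\alpha$. Let $\nu_s$ be the measure with tail $\bar\nu_s(u)=\bar\nu(u/s)/\bar\nu(1/s)$. The integral in the statement is bounded uniformly in $P^{(t)}$. By Proposition 4.1, it suffices to show that
$$
\int f_j(u;p)\,\nu_s(du)\to\alpha\int_0^\infty f_j(u;p)\,u^{-1-\alpha}\,du\quad\text{uniformly in }p.
$$
Fix $\delta\in(0,1)$. By monotonicity, $\bar\nu_s(u)\to u^{-\alpha}$ uniformly on $[\delta,\infty)$. Since $f_j$ is monotone with values in $[0,1]$, integration by parts gives uniform convergence of the integrals over $(\delta,\infty)$.

For $s\ge1$, Potter's bounds show that the integral over $(0,\delta]$ is at most $\int_0^\delta ju^{j-1}\bar\nu_s(u)\,du\le C\delta^{(j-\alpha)/2}$. The same bound holds for the limit. Let $\delta\to0$. ∎

### S1.4 Proof of Theorem 4.2

**Part (i).** Suppose $\overline W<\infty$. For every $M$, subadditivity and the strong law give
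$$
\varphi(S_t)\le\varphi\Big(\sum_{W_i\le M}W_i\Big)+\sum_{W_i>M}\varphi(W_i)=t\int_{(M,\infty)}\varphi\,d\nu+o(t).
$$
Hence $N_t=o(t^2)$. Pairs of weights above $u_0$ show that $\liminf\mathbb E[N_t^{(e)}\mid G]/t^2>0$. By Lemma S2, $R_t\to\infty$. This also settles (ii) and (iii) when $\overline W<\infty$.

Assume $\overline W=\infty$ for the rest of the proof. Let $X_1,X_2,\dots$ be the weights above 1, in order of location. They are i.i.d., with law proportional to $\nu$ on $(1,\infty)$. Put
$$
\hat V_n=\sum_{i\le n}X_i,\qquad \hat Y_n=\sum_{i\le n}\varphi(X_i),\qquad \hat Q_n=\hat Y_n/\varphi(\hat V_n).
$$
The $\hat Q_n$ are the successive values of $Q_t$. By subadditivity,
$$
1\le\hat Q_{n+1}\le1+\hat Y_n/\varphi(X_{n+1}).
$$
Lemma S3 with $\zeta_i=\varphi(X_i)$ gives $\liminf\hat Q_n=1$.

**Part (ii).** We may replace $R_t$ by $Y_t/\varphi(S_t)$. Markov's inequality, applied to $e^{-S_t/x}$ and $1-e^{-S_t/x}$, gives
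$$
\mathbb P(S_t\le x)\le e^{1-t\psi(1/x)},\qquad \mathbb P(S_t>x)\le2t\psi(1/x).\tag{S3}
$$
Given $M>0$, let $t$ and $x$ be related by $t\psi(1/x)=M$. Then $x\to\infty$ if and only if $t\to\infty$. The variable
$$
U=\sum_{1<W_i\le x}\frac{\varphi(W_i)}{\varphi(x)}
$$
has mean $M\Lambda(x)$. Its variance is at most its mean, since each term is at most 1.

Suppose $\Lambda$ is bounded. Outside an event of probability at most $e^{1-M}$, we have $S_t>x$, and then $Y_t/\varphi(S_t)\le U+\Pi_t(x)$. Since $\bar\nu(x)\le2\psi(1/x)$, the right side has mean at most $M(\sup\Lambda+2)$. As $M$ is arbitrary, the ratio is bounded in probability.

Suppose $\Lambda$ is unbounded. It is locally bounded, so it tends to infinity along a sequence $x\to\infty$. Take $M=1/4$. Along that sequence, $U\to\infty$ in probability, by Chebyshev's inequality. By (S3), the event $S_t\le x$ has probability at least $1/2$, and on it $Y_t/\varphi(S_t)\ge U$. So the ratio is not bounded in probability.

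**Part (iii), sufficiency.** For given $x$ and $K$, put
$$
\chi_i=\frac{\varphi(X_i)}{K\varphi(x)}-\frac{X_i}x.
$$
By (1), $\chi_i\le1$. The condition defining $\gamma_K(x)$ is $\mathbb Ee^{\gamma\chi_1}\le1$. When it holds, $\exp(\gamma\sum_{i\le n}\chi_i)$ is a supermartingale. The maximal inequality therefore gives
$$
\mathbb P\Big(\sup_n\sum_{i\le n}\chi_i>1\Big)\le e^{-\gamma_K(x)}.
$$
Under (4), Borel–Cantelli shows that a.s., for all large $k$ and all $n$,
$$
\hat Y_n\le K2^k(1+\hat V_n/x_k).
$$
Choosing $k$ with $x_{k-1}<\hat V_n\le x_k$ gives $\hat Q_n\le4K$ for large $n$.

**Part (iii), necessity.** By the Hewitt–Savage law, $\limsup\hat Q_n$ is a.s. constant. Suppose it is finite. Choose $L\ge4$ with $\mathbb P(\sup_n\hat Q_n\le L/4)\ge1/2$. Define
$$
\sigma_k=\min\{n:\hat Y_n>L2^k\},\qquad A_k=\{\hat V_{\sigma_k}\le x_k\}.
$$

*Step 1: $\sum_k\mathbb P(A_k)\le2$.* Let $B_k$ be the event that the shifted sequence $(X_{\sigma_k+i})_{i\ge1}$ satisfies $\sup_n\hat Q_n\le L/4$. It is independent of $A_k$ and has probability at least $1/2$.

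On $A_k$ we have $\varphi(X_{\sigma_k})\le2^k$, so $\hat Y_{\sigma_k}\le(L+1)2^k$. On $A_k\cap B_k$, if $l>k$ and $\hat V_n\le x_l$, then
$$
\hat Y_n\le(L+1)2^k+\frac L4\,2^l\le L2^l.
$$
So $A_l$ fails for all $l>k$. The events $A_k\cap B_k$ are thus disjoint, which proves the claim.

*Step 2: if $K=4(L+1)$ and $p=\mathbb P(A_k)<1/4$, then $e^{-\gamma_K(x_k)}\le p$.* Take $x=x_k$. Let $T=\min\{n:\hat V_n>x\}$, a bounded stopping time since $X_i>1$. Put
$$
H=\left\lceil\frac{\hat Y_{T-1}}{(L+1)2^k}\right\rceil.
$$
Cut $(X_i)$ into consecutive i.i.d. blocks, each ending when its sum of $\varphi(X_i)$ first exceeds $L2^k$. Terms before $T$ have $\varphi(X_i)\le2^k$, so each block contributes at most $(L+1)2^k$ to $\hat Y_{T-1}$. If $H>r$ for an integer $r\ge0$, the first $r$ blocks therefore end before $T$, and each of them has $\sum X_i\le x$. Hence $\mathbb P(H>r)\le p^r$.

By (1), $\varphi(X_T)\le\varphi(\hat V_T)\le2^k\hat V_T/x$. Since $\hat V_T>x$,
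$$
\sum_{i\le T}\chi_i\le\frac{(L+1)H}K-\Big(1-\frac1K\Big)\frac{\hat V_T}x\le\frac{H-3}4.
$$
Take $q\in(p,1/4)$ and $\gamma=\log(1/q)$. Splitting according to $\max(H,1)=r+1$ gives
$$
\mathbb E\exp\Big(\gamma\sum_{i\le T}\chi_i\Big)\le\sum_{r\ge0}q^r\,q^{(2-r)/4}=\frac{q^{1/2}}{1-q^{3/4}}<1.
$$
On the other hand, optional stopping gives
$$
\mathbb E\Big[\exp\Big(\gamma\sum_{i\le T}\chi_i\Big)\big(\mathbb Ee^{\gamma\chi_1}\big)^{-T}\Big]=1.
$$
These two relations force $\mathbb Ee^{\gamma\chi_1}<1$, so $e^{-\gamma_K(x)}\le q$. Let $q\downarrow p$.

Steps 1 and 2 give (4). ∎

### S1.5 Proof of Theorem 4.3

By Proposition 4.1 we may replace $R_t$ by $Q_t$. Since $N_t\sim t\varphi(V_t)$ and $V_t/t\to\infty$, eventually $V_t^{\alpha/2}\le N_t\le V_t^3$. Thus $\log\log N_t\sim\log\log V_t$.

**The case $\tau=0$.** By Proposition 3.1, $\log X_1$ has a density equivalent to $Cu^{-2}$. Let $n=2^k$. The probability that $\max_{i\le n}\log X_i\le n^{0.9}$ is at most $\exp(-n^{0.1}/C)$. The probability that two distinct indices $i,l\le2n$ satisfy
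$$
\log X_i>n^{0.9},\qquad|\log X_i-\log X_l|\le k^2
$$
is at most $Cn^2\,n^{-0.9}\,k^2n^{-1.8}$. Both bounds are summable in $k$.

So a.s., for large $k$ and $2^k\le m\le2^{k+1}$, the largest term $X^*$ of $X_1,\dots,X_m$ exceeds $\exp(2^{0.9k})$, and all the others are below $e^{-k^2}X^*$. By Potter's bounds,
$$
1\le\hat Q_m\le1+2^{k+1}\frac{\varphi(e^{-k^2}X^*)}{\varphi(X^*)}\le1+C2^ke^{-\alpha k^2/2}\to1.
$$
From now on, $\tau>0$.

**A scaling limit.** Let $\lambda>0$, with $\lambda<1$ if $\alpha=1$. Put
$$
E_x(w)=\exp\Big(\frac{\lambda\varphi(w)}{\varphi(x)}-\frac wx\Big),\qquad h_x(\lambda)=\int_1^\infty(E_x-1)\,d\nu.
$$
We claim that
$$
\frac{h_x(\lambda)}{x\rho(x)}=\int_{1/x}^\infty\big(E_x(xu)-1\big)\frac{\rho(xu)}{\rho(x)}\,du\to h(\lambda).\tag{S4}
$$
The integrand converges pointwise by regular variation. For small $\delta>0$, Potter's bounds dominate it by $Cu^{\alpha-\tau-1-2\delta}$ on $u\le1$. On $u\ge1$ we have $E_x(xu)\le Ce^{-u/C}$, by Potter's bounds if $\alpha<1$ and by (1) if $\alpha=1$. So the integrand is dominated there by $Cu^{-1-\tau+\delta}$. This proves (S4).

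The same argument gives, for $m=1,2$,
$$
\begin{aligned}
\frac1{x\rho(x)}\int_1^\infty\Big(\frac{\varphi(w)}{\varphi(x)}\Big)^mE_x\,d\nu&\to\int_0^\infty u^{m\alpha-1-\tau}e^{\lambda u^\alpha-u}\,du,\\
\frac1{x\rho(x)}\int_1^\infty\Big(\frac wx\Big)^mE_x\,d\nu&\to\int_0^\infty u^{m-1-\tau}e^{\lambda u^\alpha-u}\,du.
\end{aligned}\tag{S5}
$$

**The case $\alpha=1$, and the upper bound in (iii).** Put $\lambda_*=1$ if $\alpha=1$. Fix $\lambda\in(0,\lambda_*)$, so that $h(\lambda)<0$. By (S4), $\exp(\lambda Y_t/\varphi(x)-V_t/x)$ is a supermartingale in $t$ for all large $x$.

Fix $r>1$ and take $x=r^k$. The supermartingale exceeds $k^r$ with probability at most $k^{-r}$. So a.s., for all large $k$ and all $t$,
$$
\lambda Y_t\le\varphi(r^k)\big(r^{-k}V_t+r\log k\big).
$$
Fix $M>0$, write $\ell=\log\log V_t$, and choose $k$ with $r^k\le V_t/(M\ell)<r^{k+1}$. Then $\log k\sim\ell$. By Proposition 3.1, $\varphi(V_t/(M\ell))\sim(M\ell)^{-\alpha}\varphi(V_t)$. Therefore
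$$
\limsup\frac{Q_t}{\ell^{1-\alpha}}\le\frac{r(M+1)}{\lambda M^\alpha}.
$$
Let $r\downarrow1$ and $\lambda\uparrow\lambda_*$. If $\alpha=1$, letting $M\to\infty$ gives $\limsup Q_t\le1$, which completes (i). If $\alpha<1$, the choice $M=\alpha/(1-\alpha)$ gives the upper bound in (iii).

**The lower bound in (iii).** Take $\lambda=\lambda_*$ and $A=\int_0^\infty u^{\alpha-1-\tau}e^{\lambda u^\alpha-u}\,du$. Integrating $h(\lambda)=0$ by parts gives
$$
\int_0^\infty u^{-\tau}e^{\lambda u^\alpha-u}\,du=\lambda\alpha A.
$$
Fix $\epsilon\in(0,1)$. Put $t_1=0$ and, for $k\ge2$,
$$
y_k=\exp(k^{1+\epsilon}),\qquad \ell_k=\frac{\log k}{1-\alpha+3\epsilon},\qquad s_k=\frac{\ell_k}{\lambda A\,y_k\rho(y_k)},\qquad t_k=t_{k-1}+s_k.
$$
Define the normalized increments
$$
I_k=\frac{\lambda(Y_{t_k}-Y_{t_{k-1}})}{\varphi(y_k)},\qquad J_k=\frac{V_{t_k}-V_{t_{k-1}}}{y_k}.
$$
The events $D_k=\{|I_k-\ell_k|\le\epsilon\ell_k,\ |J_k-\alpha\ell_k|\le\epsilon\ell_k\}$ are independent.

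Multiply the intensity of the weights above 1 in $(t_{k-1},t_k]$ by $E_{y_k}(w)$. The new law has density $\exp(I_k-J_k-s_kh_{y_k}(\lambda))$ with respect to the original one, and $s_kh_{y_k}(\lambda)=o(\ell_k)$ by (S4). By (S5), under the new law $I_k$ and $J_k$ have means equivalent to $\ell_k$ and $\alpha\ell_k$, and variances $O(\ell_k)$. So $D_k$ has probability tending to 1 under the new law. Under the original law, for large $k$,
$$
\mathbb P(D_k)\ge\tfrac12\exp\big(-(1-\alpha+2\epsilon+o(1))\ell_k\big)\ge1/k.
$$
Hence $D_k$ occurs infinitely often a.s.

It remains to control the earlier weights. By (2), $y^{1+\tau}\rho(y)$ decreases, so $s_k$ increases. By (2) and Proposition 3.1, $\psi(1/y)=O(y\rho(y))$. Then (S3) gives
$$
\mathbb P(V_{t_{k-1}}>y_k)\le2ks_{k-1}\psi(1/y_k)\le Ck\log k\,(y_{k-1}/y_k)^\tau,
$$
which is summable. So a.s., for infinitely many $k$,
$$
Y_{t_k}\ge(1-\epsilon)\ell_k\varphi(y_k)/\lambda,\qquad V_{t_k}\le(\alpha+2\epsilon)\ell_ky_k.
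$$
For these $k$, $\log\log V_{t_k}\le(1+\epsilon+o(1))\log k$. Proposition 3.1 now gives
$$
\limsup\frac{Q_t}{(\log\log V_t)^{1-\alpha}}\ge\frac{1-\epsilon}{\lambda(\alpha+2\epsilon)^\alpha\big[(1+\epsilon)(1-\alpha+3\epsilon)\big]^{1-\alpha}}.
$$
Let $\epsilon\to0$.

**Part (ii).** We use the series coupling of LePage et al. (1981). Let $v(t)=\bar\nu^{-1}(1/t)$. For each $t$, the ranked weights in $[0,t]$ have the law of $(v(t/\xi_i))_{i\ge1}$.

The functions $v$ and $\varphi\circ v$ are regularly varying, with indices $1/\tau$ and $\alpha/\tau$. Both indices exceed 1. By Potter's bounds there is $\delta>0$ such that, whenever $\xi_i\ge1$ and $v(t/\xi_i)>1$,
$$
\frac{v(t/\xi_i)}{v(t)}+\frac{\varphi(v(t/\xi_i))}{\varphi(v(t))}\le C\xi_i^{-1-\delta}.
$$
In this coupling, dominated convergence gives
$$
\frac{V_t}{v(t)}\to\Sigma,\qquad \frac{Y_t}{\varphi(v(t))}\to\sum_i\xi_i^{-\alpha/\tau}<\infty,\qquad Q_t\to\sum_iP_i^\alpha.
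$$
The weights at most 1 have expected sum $O(t)=o(v(t))$. Hence also $\|P^{(t)}-P\|_1\to0$ in probability.

By (S1) and dominated convergence, $p\mapsto\int f_j(u;p)u^{-1-\alpha}du$ is continuous for $\|\cdot\|_1$. For $j=1$ it equals $\Gamma(1-\alpha)/\alpha$. Lemma S4 now gives the joint convergence.

To prove (5), condition on $P$. We have $\#\{i:P_i>x\}\sim(\Sigma x)^{-\tau}$ as $x\to0$. As in Gnedin et al. (2007), the mean number of occupied boxes is therefore
$$
\sum_i(1-e^{-uP_i})=\int_0^\infty ue^{-ux}\,\#\{i:P_i>x\}\,dx\sim\Gamma(1-\tau)\,\Sigma^{-\tau}u^\tau.
$$
Let $u_j=\Sigma\,(j/\Gamma(1-\tau))^{1/\tau}$ and fix $\epsilon\in(0,1)$. By Chernoff's bounds, $f_j((1+\epsilon)u_j;P)\to1$, while $f_j((1-\epsilon)u_j;P)$ is exponentially small in $j$. On $u\le1$ we also have $f_j\le u^j/j!$. So the range $u\le(1-\epsilon)u_j$ contributes an exponentially small amount to $\bar\pi_j$. By monotonicity of $f_j$, and letting $\epsilon\to0$, we get $\Gamma(1-\alpha)\bar\pi_j\sim u_j^{-\alpha}$. This is (5). ∎

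### S1.6 Proof of Theorem 4.4

**Edges and nodes.** Theorem 4.2(i) gives $\liminf R_t=1$. Put $r=b/(b-a)$ and $u_t=t/\log^2t$. Let $V_t'$ and $Y_t'$ be the parts of $V_t$ and $Y_t$ that come from weights at most $u_t$, and let $V_t''=V_t-V_t'$. We first show that
$$
V_t'\sim t\log^bt,\qquad Y_t'\sim2r\,t\log^{b-a}t.\tag{S6}
$$
Proposition 3.2 gives these equivalents for the means. The summands are at most $Cu_t$, so each variance divided by the squared mean is $O(\log^{-2}t)$. Chebyshev's inequality and Borel–Cantelli give (S6) along every geometric sequence. Both sums are nondecreasing for $t\ge e^2$, so (S6) follows by letting the ratio of the sequence decrease to 1.

For every $p\in(0,1)$, the strong law gives $V_t^p\le\sum_{W_i>1}W_i^p=O(t)$. Hence $\log V_t\sim\log t$, and $\varphi(V_t)\sim2V_t\log^{-a}t$. Since $\varphi(w)/w$ decreases,
$$
0\le Y_t-Y_t'\le V_t''\,\frac{\varphi(u_t)}{u_t}=(2+o(1))\,V_t''\log^{-a}t.
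$$
Together with (S6), this gives
$$
(1+o(1))\frac{rV_t'}{V_t'+V_t''}\le Q_t\le(1+o(1))\frac{rV_t'+V_t''}{V_t'+V_t''}.\tag{S7}
$$
In particular $\limsup R_t\le r$ a.s.

Let $\Omega_t$ be the event that no weight in $[0,t]$ exceeds $t$. Since $b<1$, its complement has probability at most $t\bar\nu(t)\to0$. The weights in $(u_t,t]$ have expected sum $o(t\log^bt)$. So $V_t''/V_t'\to0$ in probability.

By (S7), $R_t\to r$ in probability. It converges a.s. along a subsequence, so $\limsup R_t=r$ a.s. The limit for $N_t$ follows from $N_t\sim2tV_t\log^{-a}t$.

**Degrees.** On $\Omega_t$, every atom has conditional mean degree at most $d_t(t)$. By (S2), $d_t(t)\sim2t^2\log^{-a}t$. Bounding $\Delta_t^2$ by the sum of the squared degrees gives, on $\Omega_t$,
$$
\mathbb E[\Delta_t^2\mid G]\le2\big(1+d_t(t)\big)\,\mathbb E[N_t^{(e)}\mid G].
$$
After division by $(t^2\log^{b-a}t)^2$, the right side tends to 0 in probability. Hence $\Delta_t/N_t\to0$ in probability.

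On $\Omega_t$ we also have $P_1^{(t)}\le t/V_t$, so $P_1^{(t)}\to0$ in probability. For $j\ge2$, integration by parts gives $\int_0^\infty q_j(u)u^{-2}du=1/(j-1)$. By (S1),
$$
\Big|\int_0^\infty f_j(u;P^{(t)})\,\frac{du}{u^2}-\frac1{j-1}\Big|\le\int_0^\infty\min\big(1,u^2P_1^{(t)}\big)\frac{du}{u^2}=2\sqrt{P_1^{(t)}}.
$$
By Lemma S4, $\tilde N_{t,j}/\tilde N_{t,2}\to1/(j-1)$ in probability. Taking differences gives the limit $1/(j(j-1))$. Finally, $\bar\nu(1/x)/\psi(x)\to0$ by Proposition 3.2, so Lemma S4 also gives $\tilde N_{t,2}/N_t\to0$. ∎

### S1.7 Proof of Proposition 4.5

By Theorem 4.2, $\overline W=\infty$. Let $W_t^*$ be the largest weight in $[0,t]$, which tends to infinity. By (S2), its degree has conditional mean equivalent to $t\varphi(W_t^*)$, and its conditional variance is at most its mean. So, with probability tending to 1,
$$
2\Delta_t\ge t\varphi(W_t^*)\ge P_1^{(t)}\,t\varphi(S_t).
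$$
Hence $P_1^{(t)}\to0$ in probability.

Given the weights in $[0,t]$, their locations are independent and uniform. So $S_{t/2}/S_t$ has conditional mean $1/2$ and conditional variance at most $P_1^{(t)}$. It therefore tends to $1/2$ in probability.

Put $g(x)=\varphi(x)/x$ and
$$
\omega(x)=\frac{1}{\varphi(x)}\int q_2(2xw)\,\nu(dw)=-\frac{xg'(x)}{g(x)}\in[0,1].
$$
By Proposition 4.1 and (S1), $\tilde N_{t,2}/N_t\le\omega(S_t)+o(1)$. By (1), $\omega(y)\ge\frac23\omega(x)$ for $x\le y\le\frac32x$. Integrating $\omega(y)/y$ gives
$$
\log\frac{g(x)}{g(y)}\ge\frac{\omega(x)}4\qquad\text{whenever }y\ge\tfrac32x.
$$

Fix an integer $m\ge1$. With probability tending to 1, we have $W_t^*\le S_{t/2^m}$, and $S_{t/2^{l-1}}\ge\frac32S_{t/2^l}$ for $1\le l\le m$. Also $Y_t\ge g(W_t^*)V_t$, so $R_t\ge(1+o(1))\,g(W_t^*)/g(S_t)$. With probability tending to 1, therefore,
$$
\sum_{l=1}^m\omega(S_{t/2^l})\le4\log(2R_t).
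$$
Dividing by $m$ and taking expectations gives
$$
\liminf_{t\to\infty}\mathbb E\,\omega(S_t)\le\limsup_{t\to\infty}\mathbb E\min\Big(1,\frac{4\log^+(2R_t)}m\Big).
$$
The right side tends to 0 as $m\to\infty$, because $R_t$ is bounded in probability. ∎

## S2 Background material

The first three results are in Bingham et al. (1987, Theorems 1.5.6, 1.7.1 and 1.7.2, and their versions at zero). Here $\ell$ denotes a slowly varying function.

**Potter's bounds.** Let $f$ be positive and continuous on $[x_0,\infty)$, $x_0>0$, and regularly varying with index $\kappa$. For each $\delta>0$ there is $C$ such that
$$
f(y)/f(x)\le C\max\{(y/x)^{\kappa-\delta},(y/x)^{\kappa+\delta}\}\qquad(x,y\ge x_0).
$$

**Tauberian theorem.** Let $f\ge0$ have a finite Laplace transform on $(0,\infty)$. Then $\int_0^\infty e^{-w/y}f(w)\,dw\sim y\ell(y)$ if and only if $\int_0^yf\sim y\ell(y)$. This holds as $y\to\infty$ and as $y\to0$.

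**Monotone density theorem.** If $f$ is monotone and $\int_0^yf\sim y^\kappa\ell(y)$ with $\kappa>0$, then $f(y)\sim\kappa y^{\kappa-1}\ell(y)$. This also holds at either end.

**Complete Bernstein functions** (Schilling et al., 2012, Theorem 6.2). Let $\psi\ge0$ on $(0,\infty)$ have a finite limit at zero. Suppose it extends analytically to $\mathbb C\setminus(-\infty,0]$, with nonnegative imaginary part on the upper half-plane. Then
$$
\psi(x)=\psi(0+)+\kappa x+\int_0^\infty(1-e^{-xw})\rho(w)\,dw,
$$
where $\kappa=\lim_{x\to\infty}\psi(x)/x$ and $\rho$ is a completely monotone Lévy density.

## References

Ayed, F., Lee, J., and Caron, F. (2019). Beyond the Chinese restaurant and Pitman–Yor processes: statistical models with double power-law behavior. *International Conference on Machine Learning*, 395–404.

Bhamidi, S., van der Hofstad, R., and Hooghiemstra, G. (2010). Extreme value theory, Poisson–Dirichlet distributions, and first passage percolation on random networks. *Advances in Applied Probability*, 42:706–738.

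Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bollobás, B. and Riordan, O. (2009). Metrics for sparse graphs. In *Surveys in Combinatorics*, 211–287. Cambridge University Press.

Caron, F. and Fox, E. (2017). Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B*, 79:1295–1366.

Caron, F., Panero, F., and Rousseau, J. (2023). On sparsity, power-law, and clustering properties of graphex processes. *Advances in Applied Probability*, 55:1211–1253.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32:1902–1933.

Gnedin, A., Hansen, B., and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171.

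Horváth, L. and Shao, Q.-M. (1996). Large deviations and law of the iterated logarithm for partial sums normalized by the largest absolute observation. *Annals of Probability*, 24:1368–1387.

Janson, S. (2018). On edge exchangeable random graphs. *Journal of Statistical Physics*, 173:448–484.

Kesten, H. (1971). Solution to Problem 5716. *American Mathematical Monthly*, 78.

Kilian, V., Guedj, B., and Caron, F. (2025). Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206.

LePage, R., Woodroofe, M., and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Annals of Probability*, 9:624–632.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25:855–900.

Rinke, L.-R. and Weber, S. (2026). Boundedly exchangeable graphs. arXiv:2608.19065.

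Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter.

Shao, Q.-M. (1997). Self-normalized large deviations. *Annals of Probability*, 25:285–328.

Veitch, V. and Roy, D. M. (2015). The class of random graphs arising from exchangeable random measures. arXiv:1512.03099.
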